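# Exact Power Tracking and Global Stability of TCL Populations with Independently Moving Thermostat Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies power tracking for populations of thermostatically controlled loads (TCLs) governed by the Malhamé–Chong Fokker–Planck equations, when the two thermostat bounds move independently. The two switching rates are taken as outputs. They are assumed bounded above and away from zero, with the ON fraction staying away from 0 and 1. For every initial distribution with finite first moment, exactly one pair of continuous bounds produces these rates for all time. Hence every Lipschitz reference that starts at the initial power and stays away from zero and full power is tracked exactly, without random switching. Two solutions with the same rates approach each other in Wasserstein distance at the sharp rate $1/RC$. Under an exponential moment condition, the distribution around the mean temperature is forgotten strictly faster, and the bounds eventually stay within an explicit distance of that mean. Each pair of bounds serves loads with identical parameters. For a heterogeneous population of $N$ independent loads of comparable size, each computing its own bounds from known parameters, the root mean square tracking error is $O(N^{-1/2})$ plus an exponentially decaying term.

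## 1. Introduction

Air conditioners, refrigerators and other thermostatically controlled loads (TCLs) store heat, so a large population of them can shift its consumption in the service of a power grid. A natural way to steer such a population is to move its thermostat bounds [3, 6]. However, a command also tends to synchronize the loads, and the resulting oscillations outlast it [16]. A tracking scheme must therefore deliver the requested power while keeping the temperature distribution stable.

The standard aggregate model is the pair of Fokker–Planck equations of Malhamé and Chong [14]. Zheng, Zhu and Li [19] applied input-output linearization to a version of this model with a deadband of fixed width. Their output is a weighted power, the fluxes through the bounds are treated as given disturbances, and internal stability means an $L^1$ bound on the densities. They left open the case of bounds that move at different rates. Zhang, Zheng and Zhu [18] later obtained finite-time input-to-state estimates for the tracking error, again with fixed width. These results do not say whether the controlled population forgets its initial synchronization.

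Other schemes switch loads directly. Priority stacks lead to battery models of aggregate flexibility [12], which have been refined to account for limited cycling [9, 15]. Tindemans, Trovato and Strbac [17] achieve exact tracking in expectation for heterogeneous noise-free loads, by steering an explicit family of distributions with randomized switching and moving limits.

Here both bounds are inputs, and both switching rates are outputs. The inverse system then turns out to be order preserving. For rates bounded above and away from zero, and an ON fraction bounded away from 0 and 1, we prove the following.

- The bounds that produce given rates exist for all time, and are unique, continuous and strictly separated (Theorem 1).
- The internal dynamics contract globally at the sharp rate $1/RC$, for arbitrary time-varying rates and ambient temperature (Theorem 2).
- Under an exponential moment condition, the bounds eventually follow a scalar battery model within an explicit margin (Theorem 3). For small leakage, the temperature spread is of the best order that any switching policy can achieve (Proposition 4).
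- Under the same moment condition, the distribution around the mean is forgotten exponentially fast, even without leakage (Theorem 4).

To our knowledge, these are the first results giving exact tracking together with globally exponentially stable internal dynamics for the Malhamé–Chong model. The price is that the deadband width varies, and that loads with different parameters use different bounds (Theorem 5).

The control is a continuum version of a priority stack with prescribed switching counts. Without drift and with equal constant rates, the closed loop is the free boundary problem that De Masi and Ferrari [10] associate with a two-species particle system. Comparison of tail masses is the basic tool there and in [7]. Passing to distribution functions and penalizing is known from the inverse first-passage problem [8] and from [4]. The compactly supported barriers follow Brezis and Friedman [5], and the last step of Theorem 4 follows Hairer and Mattingly [11].

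Section 2 presents the model and Section 3 the control. Section 4 treats well-posedness and stability, Section 5 gives two applications, and Section 6 concludes. Standard tools and technical proofs are in the appendices.

## 2. Modeling of TCL populations

### 2.1 Dynamics of a TCL with two moving bounds

A cooling load has temperature $X_t$ and mode $S_t\in\{0,1\}$, with
$$
dX_t=\alpha_{S_t}(X_t,t)\,dt+\sqrt{2\beta}\,dB_t,\qquad \alpha_j(x,t)=\theta(t)-ax-pj. \tag{1}
$$
Here $B$ is a Brownian motion. In terms of the thermal resistance $R$, capacitance $C$, power $P$ and ambient temperature $x_e$, we have $a=1/RC$, $p=P/C$ and $\theta=ax_e$. The constant-drift model $a=0$ is also allowed.

The thermostat has continuous bounds $\ell(t)<r(t)$. It turns the load ON ($S=1$) when $X_t\ge r(t)$ and OFF when $X_t\le\ell(t)$. There are no other switchings.

### 2.2 PDE aggregate model

Let $v$ and $w$ be the distributions of the OFF and ON loads. Let $\sigma_+(t)$ and $\sigma_-(t)$ be the rates at which loads turn ON and OFF. With $\delta_x$ the Dirac mass at $x$, the model is
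$$
\begin{aligned}
v_t&=\beta v_{xx}-(\alpha_0v)_x-\sigma_+\delta_{r(t)}+\sigma_-\delta_{\ell(t)},&\quad \operatorname{supp}v(t)&\subset(-\infty,r(t)],\\
w_t&=\beta w_{xx}-(\alpha_1w)_x+\sigma_+\delta_{r(t)}-\sigma_-\delta_{\ell(t)},&\quad \operatorname{supp}w(t)&\subset[\ell(t),\infty).
\end{aligned}\tag{2}
$$
For piecewise smooth solutions, (2) contains the conditions of [14]: absorption $v(r)=w(\ell)=0$, the fluxes $\sigma_+=-\beta v_x(r-)$ and $\sigma_-=\beta w_x(\ell+)$, and reinjection of each flux into the other mode.

**Definition 1.** A *state curve* is a pair $(v(t),w(t))$ of nonnegative measures of combined mass one, whose integrals against each continuous function of at most linear growth are finite and continuous in $t\ge0$. A *solution* of (2) is a state curve together with continuous functions $\ell<r$ on $(0,\infty)$, such that the support conditions hold and the equations hold in distributions on $\mathbb R\times(0,\infty)$.

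The normalized power is the ON fraction $y(t)=\int w$. The mean temperature is $m(t)=\int x\,(v+w)$. Testing (2) with cutoffs of $1$ and $x$ gives
$$
\dot y=\sigma_+-\sigma_-,\qquad \dot m=\theta-am-py. \tag{3}
$$
The second equation is the battery model of the population.

### 2.3 Equivalent PDE model

Put
$$
U(x,t)=v(t)\big((x,\infty)\big),\qquad V(x,t)=w(t)\big((-\infty,x]\big),\qquad Y=y-V,
$$
and $\mathcal L_j=\beta\partial_x^2-\alpha_j\partial_x$. Integrating (2) in $x$ gives
$$
\begin{aligned}
U_t&=\mathcal L_0U-\sigma_+\chi_0+\sigma_-(1-\chi_1),\\
V_t&=\mathcal L_1V-\sigma_-\chi_1+\sigma_+(1-\chi_0),
\end{aligned}\tag{4}
$$
with $\chi_0=\mathbf 1_{\{x<r\}}$ and $\chi_1=\mathbf 1_{\{x>\ell\}}$. The next definition removes the bounds from the problem.

**Definition 2.** A *relaxed solution* is a state curve with $\dot y=\sigma_+-\sigma_-$ that satisfies (4) for some measurable $\chi_0,\chi_1$ with values in $[0,1]$, where $\chi_0=1$ a.e. on $\{U>0\}$ and $\chi_1=1$ a.e. on $\{V>0\}$.

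Subtracting any solution $m$ of the battery equation from the temperature replaces the drifts by
$$
\alpha_j(x,t)=-ax+p\,(y(t)-j). \tag{5}
$$
We call this a *moving frame*. It is the *centered frame* when $m$ is the actual mean. In a moving frame, the reflection $x\mapsto-x$ exchanges the roles of the two modes.

## 3. Aggregate power tracking control design

Let $y_d$ be a Lipschitz reference with values in a compact subset of $(0,1)$ and with $y_d(0)=y(0)$. Fix a baseline cycling rate $J>0$ and prescribe
$$
\sigma_+=J+(\dot y_d)^+,\qquad \sigma_-=J+(\dot y_d)^-, \tag{6}
$$
where $f^\pm=\max\{\pm f,0\}$. The control turns ON the warmest OFF loads at rate $\sigma_+$ and turns OFF the coldest ON loads at rate $\sigma_-$. Precisely, one takes the relaxed solution issued from the current state and sets
$$
r(t)=\sup\{x:U(x,t)>0\},\qquad \ell(t)=\inf\{x:V(x,t)>0\}. \tag{7}
$$
By (3), $y\equiv y_d$. If $y(0)\in(0,1)$ differs from $y_d(0)$, one first follows a linear ramp, and tracking is exact after any prescribed positive time.

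It remains to show that (7) defines a thermostat and that the population behaves well under it. We do so for general rates, which include (6).

## 4. Well-posedness and stability of the closed-loop system

### 4.1 Well-posedness assessment

We assume throughout:

- **(A1)** $a\ge0$, $p\ge0$, $\beta>0$, and $\theta$ is measurable and locally bounded.
- **(A2)** $\sigma_\pm$ are measurable and $0<J\le\sigma_\pm\le J'<\infty$.
- **(A3)** The initial measures $v^0,w^0$ are nonnegative, with combined mass one and finite first moments. The function $y(t)=w^0(\mathbb R)+\int_0^t(\sigma_+-\sigma_-)$ satisfies $y(1-y)\ge q$ for a constant $q>0$.

Atoms are allowed, so all loads may start at the same temperature.

**Theorem 1.** *Under (A1)–(A3), system (2) has exactly one solution $(v,w,\ell,r)$ with initial state $(v^0,w^0)$.*

*(i) For $t>0$, the densities $v,w$ are continuous, $v+w>0$, and the bounds are given by (7). The solution up to any time depends only on the data up to that time.*

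*(ii) Let $t_0>0$. A load (1) that has law $(v(t_0),w(t_0))$ at time $t_0$ and obeys the thermostat $(\ell,r)$ has law $(v(t),w(t))$ for all $t\ge t_0$. Its expected switching rates are $\sigma_\pm$.*

The proof rests on three propositions. The first two are proved in Appendices B and C.

**Proposition 1.** *A relaxed solution exists.*

**Proposition 2.** *For every relaxed solution, $v$ and $w$ are continuous with $v+w>0$ for $t>0$. The functions (7) are finite and continuous on $(0,\infty)$, and $\ell<r$. Moreover, $\chi_0=\mathbf 1_{\{U>0\}}$ and $\chi_1=\mathbf 1_{\{V>0\}}$ a.e.*

Now consider two relaxed solutions with the same parameters, rates and $y$, the second marked by hats. Set
$$
\varphi_0=U-\hat U,\qquad \varphi_1=Y-\hat Y,\qquad \Pi_\pm=e^{at}(\varphi_0^\pm+\varphi_1^\pm).
$$
Since the masses agree, $\varphi_j\in C([0,\infty);L^1(\mathbb R))$.

**Proposition 3.** *In distributions,*
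$$
\partial_t\Pi_\pm\le\beta\,\partial_x^2\Pi_\pm-\partial_x(b_\pm\Pi_\pm),\qquad
b_\pm=\frac{\alpha_0\varphi_0^\pm+\alpha_1\varphi_1^\pm}{\varphi_0^\pm+\varphi_1^\pm}, \tag{8}
$$
*where $b_\pm$ may be chosen freely in $[\alpha_1,\alpha_0]$ on $\{\Pi_\pm=0\}$. In particular, $\int\Pi_\pm\,dx$ is nonincreasing.*

**Proof.** Let $g_0=\sigma_+(\chi_0-\hat\chi_0)$ and $g_1=\sigma_-(\hat\chi_1-\chi_1)$. By (4),
$$
(\partial_t-\mathcal L_0)\varphi_0=g_1-g_0,\qquad(\partial_t-\mathcal L_1)\varphi_1=g_0-g_1 .
$$
By Proposition 2, wherever $g_j\neq0$ the function $\varphi_j$ is nonzero and has the sign of $g_j$. Hence $g_j\mathbf 1_{\{\varphi_j>0\}}=g_j^+$. Kato's inequality, (T1) in Appendix A, gives
$$
(\partial_t-\mathcal L_0)\varphi_0^+\le g_1^+-g_0^+,\qquad(\partial_t-\mathcal L_1)\varphi_1^+\le g_0^+-g_1^+ .
$$
Add these and use $\mathcal L_j\varphi=\beta\varphi_{xx}-(\alpha_j\varphi)_x-a\varphi$. This proves (8) for $\Pi_+$. Exchanging the two solutions gives it for $\Pi_-$. The last claim follows by testing with cutoffs of $1$. ∎

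**Proof of Theorem 1.** By Propositions 1 and 2, differentiating (4) in $x$ gives a solution of (2).

Conversely, every solution of (2) is a relaxed solution, so its state curve is unique by Proposition 3. By Proposition 2 its bounds agree with (7) for a.e. $t$, and hence for all $t>0$ by continuity. The same argument applies on any bounded time interval, which completes (i). Part (ii) is proved in Appendix D. ∎

### 4.2 Stability analysis

For two states with the same ON fraction, let
$$
d_1=\int_{\mathbb R}\big(|U-\hat U|+|Y-\hat Y|\big)\,dx .
$$
This is the sum of the 1-Wasserstein distances between the OFF parts and between the ON parts. Its uniform analogue $d_\infty$ is the least $c\in[0,\infty]$ such that $U(x+c)\le\hat U(x)\le U(x-c)$ for all $x$, and likewise for $Y$.

**Theorem 2.** *Under (A1)–(A3), any two solutions with the same rates and the same $y(0)$ satisfy*
$$
d_1(t)\le e^{-at}d_1(0),\qquad \max\{|r-\hat r|,|\ell-\hat\ell|\}(t)\le d_\infty(t)\le e^{-at}d_\infty(0).
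$$
*The rate $a$ cannot be improved.*

**Proof.** The first estimate follows from Proposition 3, since $e^{at}d_1=\int(\Pi_++\Pi_-)$.

That proposition also shows that the inequalities $U\le\hat U$, $Y\le\hat Y$ persist if they hold initially. Translation by $ce^{-at}$ maps solutions to solutions. Comparison with these translates gives the estimate for $d_\infty$, and the estimate for the bounds follows from (7). A solution and its translate give equality. ∎

We turn to the comfort of the users. Define
$$
D=\frac{2p}{J}+4\sqrt{\frac\beta J},\qquad L=D+\frac{11\beta}{pq},\qquad K=D+L\log\frac{17}{q}.
$$
None of these lengths depends on $a$, $\theta$ or $J'$. The last two are used under one more assumption:

- **(A4)** $p>0$, and $\int e^{\lambda|x|}\,d(v^0+w^0)<\infty$ for some $\lambda>1/L$.

**Theorem 3.** *(i) Under (A1)–(A3), $r(t)-\ell(t)\le D$ for all $t\ge1/J$.*

*(ii) Under (A1)–(A4), there is $T_0$ such that, for $t\ge T_0$, the standard deviation of the temperature is at most $4L$ and*
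$$
m(t)-K\le\ell(t)<r(t)\le m(t)+K .
$$
*For $t\ge T_0+1$, the width $r-\ell$ is bounded below by a positive constant depending only on $a,p,\beta,J,J',q$.*

**Proof.** (i) On the half-plane $\xi:=x-x'>0$, consider
$$
\Phi(x,x',t)=U(x,t)\,V(x',t)\le y(1-y)\le\tfrac14 .
$$
Let $\mathcal L$ be the sum of $\mathcal L_0$ acting on $x$ and $\mathcal L_1$ acting on $x'$. Where $\Phi>0$ we have $\ell<x'<x<r$, so both points lie in the deadband. There (4) gives
$$
(\partial_t-\mathcal L)\Phi=-\sigma_+V(x',t)-\sigma_-U(x,t)\le-2J\sqrt\Phi .
$$
On functions of $\xi$, the operator is $\mathcal L=2\beta\partial_\xi^2-(p-a\xi)\partial_\xi$. For $t_1>0$ put
$$
\psi(\xi)=\frac{((D-\xi)^+)^4}{4D^4},\qquad k(t)=\frac{((1-J(t-t_1))^+)^2}{4}.
$$
Since $\psi'\le0$ and $JD^2\ge2pD+12\beta$,
$$
\mathcal L\psi\le\frac{12\beta+2pD}{D^2}\sqrt\psi\le J\sqrt\psi,\qquad \dot k=-J\sqrt k .
$$
Thus $(\partial_t-\mathcal L)(\psi+k)\ge-2J\sqrt{\psi+k}$. Also $\psi+k\ge\frac14$ when $\xi=0$ or $t=t_1$. The maximum principle (T2) gives $\Phi\le\psi+k$. Letting $t_1\to0$, we find that $\Phi=0$ for $\xi\ge D$ and $t\ge1/J$. This proves (i).

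(ii) Use the centered frame. Put $\kappa=1/L$, $\rho=v+w$, and
$$
A_0^\pm=\int e^{\pm\kappa x}v,\qquad A_1^\pm=\int e^{\pm\kappa x}w,\qquad A^\pm=A_0^\pm+A_1^\pm,\qquad G=A^+A^- .
$$
By (A4) and the tail bound (12) of Appendix B, we may test the sum of the equations (2) with $e^{\pm\kappa x}$. This yields
$$
\dot G=2\beta\kappa^2G-\kappa p\,(A_1^+A_0^--A_0^+A_1^-)-a\kappa\iint (x-x')\sinh\big(\kappa(x-x')\big)\rho(x)\rho(x')\,dx\,dx' .
$$
The last term is nonpositive. The support conditions give
$$
A_0^+\le(1-y)e^{\kappa r},\quad A_1^+\ge ye^{\kappa\ell},\quad A_1^-\le ye^{-\kappa\ell},\quad A_0^-\ge(1-y)e^{-\kappa r}. \tag{9}
$$
Let $t\ge1/J$, so that $\kappa(r-\ell)\le1$, and write $q_t=y(1-y)$. By (9),
$$
A_0^+A_1^-\le eq_t,\qquad A_0^+\le e\,\frac{1-y}{y}A_1^+,\qquad A_1^-\le e\,\frac{y}{1-y}A_0^- .
$$
Expand the product $G$ and use $\frac{1-y}y+\frac y{1-y}=\frac1{q_t}-2$. This gives $G\le(e/q_t)A_1^+A_0^-+eq_t$. Therefore
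$$
A_1^+A_0^--A_0^+A_1^-\ge q_t\,(G/e-q_t-e)\ge q_t\,(G/e-3).
$$
Since $2\beta\kappa\le2pq/11\le pq_t/(2e)$, we obtain
$$
\dot G\le-\frac{\kappa pq_t}{2e}\,(G-6e).
$$
As $6e<17$, we have $G\le17$ from some time $T_0\ge1/J$ on. This time depends only on $p,\beta,J,q$ and an upper bound for $G(1/J)$.

The mean is zero, so $A^\pm\ge1$ by Jensen's inequality, and hence $A^\pm\le17$. By (9), both $\ell$ and $-r$ are at most $L\log(17/q)$. Together with (i), this locates the bounds. Moreover,
$$
G=\iint\cosh\big(\kappa(x-x')\big)\rho(x)\rho(x')\,dx\,dx'\ge1+\kappa^2\operatorname{Var}\rho ,
$$
which bounds the standard deviation by $4L$.

Finally, let $t\ge T_0+1$. At time $t-1$, at least half of the mass lies in $[-6L,6L]$. So $\rho(\cdot,t)\ge c>0$ on $[-K,K]$ by (T4). By (T1), $v$ is Hölder continuous there, uniformly in $t$. Since $v(\ell)=\rho(\ell)\ge c$ and $v(r)=0$, the width is bounded below. ∎

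For small leakage, the scale $p/J+\beta/p$ of $L$ cannot be improved, even by a controller that observes and switches each load individually.

**Proposition 4.** *Assume $p>0$, $a\le J'$ and $2a\beta\le p^2$. Let $S$ be any adapted right-continuous switching policy for (1), with $\mathbb EX_0^2<\infty$. Suppose that $y=\mathbb ES$ satisfies $y(1-y)\ge q$, and that the expected switching rate in each direction is at most $J'$. Then $s(t)=(\operatorname{Var}X_t)^{1/2}$ satisfies*
$$
\limsup_{t\to\infty}s(t)\ge\max\Big\{\frac{pq^2}{3J'},\ \frac\beta p\Big\}.
$$
*Thus the bound $4L$ is optimal up to a factor depending only on $q$ and $J'/J$.*

**Proof.** The limit on switching gives $\operatorname{Cov}(S_{t+u},S_t)\ge q-J'u$. Take $\tau=q/J'$, so that $a\tau\le\frac14$. By (1),
$$
\frac{s(t)+s(t+\tau)}2\ge\operatorname{Cov}\big(e^{-a\tau}X_t-X_{t+\tau},S_t\big)
=p\int_0^\tau e^{-a(\tau-u)}\operatorname{Cov}(S_{t+u},S_t)\,du\ge\frac{pq^2}{3J'} .
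$$
Next, Itô's formula gives $\frac{d}{dt}\frac{s^2}2\ge\beta-as^2-\frac{ps}2$. If $\limsup s<\beta/p$, the right side eventually exceeds a positive constant, which is impossible for bounded $s$.

The last assertion follows from $L\le4p/J+(2+11/q)\beta/p$. ∎

The rate in Theorem 2 is slow: for the air conditioners of [19], $1/a$ is 20 hours. The next theorem shows that only the mean temperature is tied to this rate.

**Theorem 4.** *Let two solutions with the same rates and the same $y(0)$ satisfy (A1)–(A4), with $0\le a\le a_0$. Let $d_1^{\,c}(t)$ be their distance $d_1$ after each is centered at its own mean temperature. Then*
$$
d_1^{\,c}(t)\le Ce^{-(a+\gamma)t},
$$
*where $\gamma>0$ depends only on $p,\beta,J,q,a_0$, and $C$ depends also on the initial states.*

**Proof.** Both centered states solve the system with drifts (5), so Proposition 3 applies to them. Their means agree, and hence $\int\Pi_+=\int\Pi_-$.

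For large $t$, all four bounds lie in $[-K,K]$. Then $\varphi_0=0$ for $x>K$ and $\varphi_1=0$ for $x<-K$. Consequently $\min\{\Pi_+,\Pi_-\}=0$ for $x>K$, and we may take both drifts $b=b_\pm$ to satisfy
$$
|b+ax|\le p,\qquad b\le-pq\ \text{ for }x>K,\qquad b\ge pq\ \text{ for }x<-K .
$$
Let $\omega(x)=\cosh\kappa x$ with $\kappa=1/L$. Since $\beta\kappa\le pq/11$ and $\kappa K\ge\log68$, every such $b$ satisfies
$$
\beta\omega''+b\,\omega'\le-\tfrac12pq\kappa\,\omega+C_0, \tag{10}
$$
with a constant $C_0\ge1$ independent of $a$.

Put $n=\int(\Pi_++\Pi_-)$ and $n_\omega=\int\omega\,(\Pi_++\Pi_-)$. The latter is locally bounded by (A4) and (12). As $n$ is nonincreasing, (8) and (10) give
$$
n_\omega(t+1)\le\vartheta\, n_\omega(t)+C_0\,n(t),\qquad\vartheta=e^{-pq\kappa/2}. \tag{11}
$$

Set $\Gamma=2C_0/(1-\vartheta)$, and choose $M\ge K+1$ with $\omega(M)\ge4\Gamma$. Let $\bar\Pi_\pm$ solve (8) with equality on $[t,t+1]$, starting from $\Pi_\pm(t)$. By (T4), these functions conserve mass and dominate $\Pi_\pm$. Also, on $(K,K+1)$,
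$$
\bar\Pi_\pm(\cdot,t+1)\ge c\int_{-M}^M\Pi_\pm(x,t)\,dx\ge c\Big(\frac{n(t)}2-\frac{n_\omega(t)}{4\Gamma}\Big)^+ ,
$$
with $c\in(0,1)$ depending only on $M,p,\beta,a_0$. At each point of this interval, one of $\Pi_\pm(\cdot,t+1)$ vanishes. Integrating $(\bar\Pi_+-\Pi_+)+(\bar\Pi_--\Pi_-)$ therefore gives
$$
n(t+1)\le n(t)-c\Big(\frac{n(t)}2-\frac{n_\omega(t)}{4\Gamma}\Big)^+ .
$$

Let $\eta=c/(8C_0)$ and $E=n+\eta n_\omega$. There are two cases.

- If $n_\omega(t)\le\Gamma n(t)$, then $E(t+1)\le(1-c/8)\,n(t)+\vartheta\eta\, n_\omega(t)$.
- Otherwise, (11) gives $n_\omega(t+1)\le\frac{1+\vartheta}2n_\omega(t)$, while $\eta n_\omega(t)\ge\frac{\eta\Gamma}{1+\eta\Gamma}E(t)$.

In both cases $E(t+1)\le e^{-\gamma}E(t)$, with $\gamma$ as stated. Since $d_1^{\,c}=e^{-at}n$, the theorem follows. ∎

## 5. Applications

### 5.1 Recovery without rebound

Let $a>0$, let $\theta$ be constant, and fix a nominal deadband $\ell_*<r_*$. Its stationary state is
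$$
v_*(x)=\frac{J_*}\beta\int_{\max\{x,\ell_*\}}^{r_*}e^{\frac1\beta\int_{x'}^x\alpha_0}\,dx',\qquad
w_*(x)=\frac{J_*}\beta\int_{\ell_*}^{\min\{x,r_*\}}e^{\frac1\beta\int_{x'}^x\alpha_1}\,dx',
$$
for $x<r_*$ and $x>\ell_*$ respectively, and zero elsewhere. The normalizing constant $J_*$ is the nominal cycling rate, and $y_*=\int w_*$ is the nominal power.

**Corollary 1.** *In this setting, assume (A1)–(A3), and suppose that $y=y_*$ and $\sigma_\pm=J_*$ from some time on. Then, as $t\to\infty$, the distance $d_1$ to $(v_*,w_*)$ is $O(e^{-at})$, and*
$$
|r(t)-r_*|+|\ell(t)-\ell_*|=O(e^{-at/4}).
$$

So after any admissible maneuver the population returns to its nominal deadband and distribution, while its power and cycling rate stay exactly at their nominal values.

**Proof.** The first claim is Theorem 2. Since $U$ is monotone and $U_*$ is Lipschitz,
$$
\|U-U_*\|_\infty^2\le2\|v_*\|_\infty\|U-U_*\|_{1},
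$$
and likewise for $V$. Both uniform errors are thus $O(e^{-at/2})$.

For small $h>0$, both $U_*(r_*-h)$ and $V_*(\ell_*+h)$ are at least $ch^2$. Hence $r\ge r_*-Ce^{-at/4}$ and $\ell\le\ell_*+Ce^{-at/4}$ for large $t$.

For the opposite inequalities, use the frame centered at the stationary mean. Apply the barrier estimate (13) of Appendix C on $[t-1,t]$, with $x_0=r_*$ and $h=Ce^{-at/4}$. For $C$ and then $t$ large, it gives $r(t)\le r_*+h$. The lower bound for $\ell$ is symmetric. ∎

### 5.2 Heterogeneous populations

Consider $N$ loads with independent noises and power weights $\pi_i\ge0$, where $\sum_i\pi_i=1$. Load $i$ knows its own locally bounded $\theta_i$ and its parameters $(a_i,p_i,\beta_i)$. The latter lie in a fixed compact subset $\mathcal K$ of $[0,\infty)\times(0,\infty)^2$.

The aggregator broadcasts only $y(0)$ and rates $\sigma_\pm$ satisfying (A2) and the condition on $y$ in (A3). Load $i$ chooses a number $m_i(0)$. It computes its bounds from Theorem 1, using the fictitious initial state $\big((1-y(0))\delta_{m_i(0)},\,y(0)\delta_{m_i(0)}\big)$, and we write $m_i(t)$ for the mean of this solution. From a time $t_0>0$ on, the load obeys these bounds. Its actual state at $t_0$ may be any deterministic one with $|X^i_{t_0}-m_i(t_0)|\le M_0$.

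**Theorem 5.** *In this setting there are $C,\gamma>0$, depending only on $\mathcal K,J,q,t_0,M_0$, such that*
$$
\mathbb E\Big|\sum_{i=1}^N\pi_iS^i_t-y(t)\Big|^2\le\frac14\sum_{i=1}^N\pi_i^2+Ce^{-2\gamma t},\qquad t\ge t_0 .
$$

**Proof.** Fix $i$ and use the frame centered at $m_i$. All constants below are uniform over $\mathcal K$.

By Theorem 3 and (12), the bounds lie in $[-K,K]$ after a uniform time $T\ge t_0$. At time $T$, the expectation of $\omega$ is uniformly bounded for both the actual and the fictitious law, because the drift differs from $-ax$ by at most $p$.

After time $T$, the load is ON above $K$ and OFF below $-K$. So (10) holds along its path, and each unit-time transition kernel $\mathcal P$ satisfies $\mathcal P\omega\le\vartheta\omega+C_0$.

From any starting point in $[-M,M]$, the temperature one time unit later has density at least $c_M>0$ on $(K,K+1)$. Indeed, by Girsanov's theorem this density is the Ornstein–Uhlenbeck density times the bridge expectation of the likelihood ratio. That expectation is bounded below by Jensen's inequality, since the added drift is bounded and the bridge drift is integrable. On $(K,K+1)$ the mode is ON, so this is a minorization for the pair $(X,S)$.

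By (T5), the two laws approach each other exponentially fast in total variation. By Theorem 1(ii), the fictitious law has ON probability $y(t)$. Thus $|\mathbb ES_t^i-y(t)|\le Ce^{-\gamma t}$. Independence bounds the variance of the sum by $\frac14\sum_i\pi_i^2$. ∎

## 6. Concluding remarks

When both bounds move and both switching rates are prescribed, the Malhamé–Chong model is globally invertible on the class (A1)–(A3). Under (A4), its internal dynamics split into a scalar battery equation and a centered distribution that forgets its initial state exponentially fast.

The constants $D$, $L$ and $K$ identify scales and are too conservative to serve as design values. We have not proved stability when different load types share one pair of bounds, or when the width is held fixed. Second-order thermal models, and the convergence of finite priority stacks to (2), are also not treated.

## Appendix A. Standard tools

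**(T1)** [13, Chs. II and IV]. A bounded distributional solution of $u_t-\mathcal L_ju=f$, with $f$ bounded, lies in the parabolic Sobolev space $W^{2,1}_{s,\mathrm{loc}}$ for every $s<\infty$. Both $u$ and $u_x$ are locally Hölder continuous, with interior bounds controlled by $\|u\|_\infty$, $\|f\|_\infty$ and the coefficients. The derivatives $u_t,u_x,u_{xx}$ vanish a.e. on $\{u=0\}$. Smooth convex approximation of $u^+$ gives Kato's inequality
$$
(\partial_t-\mathcal L_j)u^+\le f\,\mathbf 1_{\{u>0\}}.
$$

**(T2)** Let $\mathcal L$ have constant positive diffusion and a drift of at most linear growth, on a line, half-line or half-plane. Let $u$ be bounded, continuous and in $W^{2,1}_{s,\mathrm{loc}}$ for all $s<\infty$. If $(\partial_t-\mathcal L)u\le0$ a.e. on $\{u>0\}$, and $u\le0$ on the parabolic boundary, then $u\le0$. This reduces to the bounded-domain maximum principle on subtracting $\varepsilon e^{Ct}(1+|x|^2)$.

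**(T3)** [2]. Nonnegative weak solutions of $u_t=\beta u_{xx}-(bu)_x$, with $b$ locally bounded, satisfy the parabolic Harnack inequality. In particular, if a solution in a rectangle is continuous up to the top side and vanishes at an interior point of that side, then it vanishes throughout the rectangle.

**(T4)** [1]. If $|b+ax|\le p$ and $0\le a\le a_0$, the same equation has a mass-preserving fundamental solution. Over one time unit, and between points of $[-M,M]$, it is bounded below by a positive constant depending only on $M,p,\beta,a_0$. These are Aronson's bounds after the substitution $x\mapsto e^{at}x$. A subsolution in $C_tL^1_x$ with $u_x\in L^2_{\mathrm{loc}}$ lies below the solution with the same datum, as one sees by integrating the positive part of their difference.

**(T5)** [11, Theorem 1.3]. Let a Markov kernel satisfy $\mathcal P\omega\le\vartheta\omega+C_0$ with $\omega\ge0$ and $\vartheta<1$. Suppose that $\mathcal P(z,\cdot)\ge c\nu$ whenever $\omega(z)\le\Lambda$, where $c>0$, $\nu$ is a probability measure and $\Lambda>2C_0/(1-\vartheta)$. Then $\mathcal P$ strictly contracts the distance $\int(1+\eta\omega)\,d|\mu-\mu'|$ between probability measures. Both $\eta>0$ and the contraction factor depend only on $\vartheta,C_0,c,\Lambda$.

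## Appendix B. Proof of Proposition 1

We work in a moving frame.

**Step 1: penalization.** For $n\ge1/q$, let $H_n(u)=\min\{1,nu^+\}$. Replace $\chi_0,\chi_1$ in (4) by $H_n(U),H_n(V)$. In terms of $(U,Y)$, the system becomes
$$
U_t=\mathcal L_0U-f_n,\qquad Y_t=\mathcal L_1Y+f_n,\qquad f_n=\sigma_+H_n(U)-\sigma_-\big(1-H_n(y-Y)\big).
$$
The evolution operator of $\mathcal L_j$ has the form $T_j(t,s)u(x)=\mathbb E\,u(e^{a(t-s)}x+\mathcal N)$, with $\mathcal N$ Gaussian. It preserves order, constants and monotonicity.

The reaction terms are Lipschitz. After adding $nJ'U$ and $nJ'Y$ respectively, they are nondecreasing in both unknowns. Picard iteration with $e^{-nJ'(t-s)}T_j(t,s)$ therefore gives a unique bounded mild solution $(U_n,Y_n)$. It is nonincreasing in $x$ and depends monotonically on the data.

The pairs $(0,0)$ and $(1-y,y)$ are solutions. Hence $0\le U_n\le1-y$ and $0\le Y_n\le y$.

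**Step 2: tails.** The sum $F=U_n+Y_n$ satisfies
$$
|F_t-\beta F_{xx}-axF_x|\le-pF_x .
$$
Let $F^0$ solve $F^0_t=\beta F^0_{xx}+axF^0_x$ with the same datum. It is the tail function of $e^{-at}X_0$ plus an independent Gaussian variable, where $X_0$ has law $v^0+w^0$.

Let $\dot\zeta=p-a\zeta$ with $\zeta(0)=0$. Then $F(x+\zeta,t)$ is a subsolution, and $F(x-\zeta,t)$ a supersolution, of the equation for $F^0$. Apply (T2) from a time $s>0$ and let $s\to0$. The initial values are attained boundedly in $L^1_{\mathrm{loc}}$, so
$$
F^0(x+\zeta(t),t)\le F(x,t)\le F^0(x-\zeta(t),t). \tag{12}
$$
Thus the first moments are uniformly integrable, uniformly in $n$ and locally uniformly in $t$. Exponential moments are propagated in the same way.

**Step 3: the limit.** Since $|f_n|\le J'$, Duhamel's formula gives
$$
\|U_n(t)-T_0(t,0)U(0)\|_\infty\le J't,\qquad \|\partial_xU_n(t)\|_\infty\le C_Tt^{-1/2}\quad(0<t\le T),
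$$
and likewise for $Y_n$. By (T1), a subsequence converges locally uniformly for $t>0$.

Along a further subsequence, $H_n(U_n)$ and $H_n(y-Y_n)$ converge weak-\* to functions $\chi_0$ and $\chi_1$. These equal $1$ on $\{U>0\}$ and $\{V>0\}$ respectively. The limit satisfies (4), (12) and the last two estimates. It is therefore a state curve with the required masses and initial value. ∎

## Appendix C. Proof of Proposition 2

We work in a moving frame. By (T1), $v=-U_x$ and $w=V_x$ are continuous for $t>0$. Define $r$ and $\ell$ by (7), allowing infinite values for now. Then $r$ is lower semicontinuous and $\ell$ is upper semicontinuous.

**Step 1: the bounds are separated.** The switching terms cancel in $\rho=v+w$. So $\rho$ solves $\rho_t=\beta\rho_{xx}-(b\rho)_x$ with $\alpha_1\le b\le\alpha_0$. It has mass one, and hence $\rho>0$ by (T3).

If $r(t)$ is finite, then $v(r(t),t)=0$, so $w(r(t),t)>0$. Thus $\ell(t)<r(t)$ in all cases, and $U$ and $V$ never vanish together.

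On $\{U=0\}$ we therefore have $\chi_1=1$, and (4) reduces a.e. to $\sigma_+\chi_0=0$. Hence $\chi_0=\mathbf 1_{\{U>0\}}$ a.e. The same argument applies to $\chi_1$.

**Step 2: a barrier.** Let $x_0\in\mathbb R$, $0<h\le1$, $0<t_1<t_2$, and
$$
c(x_0)=\frac{J}{4(\beta+p+ax_0^-)}.
$$
Suppose that $\ell(t)<x_0$ and $U(x_0,t)\le c(x_0)h^2$ on $[t_1,t_2]$. We claim that
$$
U(x_0+h,t)\le k(t):=\Big(U(x_0,t_1)-\tfrac J2(t-t_1)\Big)^+,\qquad t\in[t_1,t_2]. \tag{13}
$$
On $x>x_0$, take $\Psi=c(x_0)\big((x_0+h-x)^+\big)^2+k(t)$. There $\alpha_0\le p+ax_0^-$, so $(\partial_t-\mathcal L_0)\Psi\ge-J$.

Where $U>\Psi$, the point lies in the deadband, so $(\partial_t-\mathcal L_0)U=-\sigma_+\le-J$. Also $U\le\Psi$ at $x=x_0$ and at $t=t_1$. Now (T2) gives (13).

**Step 3: finiteness.** Fix $t>0$. The measures are tight on $[t/2,t]$. So for large $x_0\ge0$ we have $V(x_0,\cdot)>0$ and $U(x_0,\cdot)\le\min\{c(0),Jt/4\}$ on this interval. By (13), $r(t)\le x_0+1$.

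**Step 4: continuity.** Fix $t_0>0$ and $0<h\le1$, and put $x_0=r(t_0)+h$. On a small open interval $I$ around $t_0$, we have $\ell<r(t_0)$ and $U(x_0,\cdot)\le c(x_0)h^2$.

If $U(x_0,t_1)=0$ for some $t_1\in I$ with $t_1<t_0$, then (13) gives $r\le r(t_0)+2h$ near $t_0$. Since $h$ is arbitrary, upper semicontinuity follows once we show that such a $t_1$ exists.

Suppose it does not. Then the rectangle $(r(t_0),x_0)\times(I\cap\{t<t_0\})$ lies in the open set $\{\ell<x<r\}$. In this set, $v$ solves $v_t=\beta v_{xx}-(\alpha_0v)_x$. It vanishes on the top side of the rectangle, and hence throughout the rectangle by (T3).

Fix $t\in I$ with $t<t_0$. Applying (T3) to thin rectangles with top side at time $t$ shows that $v(\cdot,t)=0$ on all of $(\ell(t),r(t))$. Therefore $U(x_0,t)=0$, a contradiction.

Thus $r$ is finite and continuous. The claims for $\ell$ follow by reflection. ∎

## Appendix D. Proof of Theorem 1(ii)

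Fix $T>t_0$ and use a moving frame. By Appendix B, $v$ is bounded for $t\in[t_0,T]$.

Let $\tilde v$ be the density of OFF diffusions that start from $v(t_0)$, or are injected at $\ell(s)$ with intensity $\sigma_-(s)\,ds$, and are killed on reaching $r$. Choose smooth curves $r_k$ with $\ell<r_k<r$ that increase uniformly to $r$. Define $\tilde v_k$ in the same way, with killing at $r_k$. Then $\tilde v_k\uparrow\tilde v$.

In $\{x<r_k\}$, the difference $v-\tilde v_k$ is a bounded solution of the homogeneous equation with zero initial value. By the maximum principle,
$$
|v-\tilde v_k|\le e^{aT}\max_{t\in[t_0,T]}v(r_k(t),t)\longrightarrow0 .
$$
Hence $v=\tilde v$. By the mass balance (3), the killing times have intensity $\sigma_+(t)\,dt$. The corresponding statements hold for $w$.

Regard $\Sigma=(\sigma_+dt,\sigma_-dt)$ as a finite measure on $[t_0,T]\times\{+,-\}$. Let $g$ be the law of the time and direction of the load's first switching. Let $\mathcal Q$ be the kernel leading from one switching to the next. Both are restricted to $[t_0,T]$. We have just shown that $\Sigma=g+\mathcal Q\Sigma$, so
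$$
\Sigma=\sum_{k<n}\mathcal Q^kg+\mathcal Q^n\Sigma .
$$
The width is bounded below on $[t_0,T]$, and temperature paths are uniformly continuous. A load therefore switches only finitely often. By dominated convergence, the mass of $\mathcal Q^n\Sigma$ tends to zero. Thus $\Sigma$ is the expected counting measure of the switchings.

Decomposing according to the last switching before time $t$ now shows that the OFF part of the load's law is $\tilde v(t)=v(t)$. Likewise its ON part is $w(t)$. ∎

## References

[1] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22 (1968), 607–694.

[2] D. G. Aronson, J. Serrin. Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.* 25 (1967), 81–122.

[3] S. Bashash, H. K. Fathy. Modeling and control of aggregate air conditioning loads for robust renewable power management. *IEEE Trans. Control Syst. Technol.* 21 (2013), 1318–1327.

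[4] J. Berestycki, É. Brunet, S. Penington. Global existence for a free boundary problem of Fisher–KPP type. *Nonlinearity* 32 (2019), 3912–3939.

[5] H. Brezis, A. Friedman. Estimates on the support of solutions of parabolic variational inequalities. *Illinois J. Math.* 20 (1976), 82–97.

[6] D. S. Callaway. Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy. *Energy Convers. Manag.* 50 (2009), 1389–1400.

[7] G. Carinci, A. De Masi, C. Giardinà, E. Presutti. *Free Boundary Problems in PDEs and Particle Systems.* Springer, 2016. arXiv:1607.08124.

[8] L. Cheng, X. Chen, J. Chadam, D. Saunders. Analysis of an inverse first passage problem from risk management. *SIAM J. Math. Anal.* 38 (2006), 845–873.

[9] A. Coffman, N. Cammardella, P. Barooah, S. Meyn. Aggregate capacity of TCLs with cycling constraints. arXiv:1909.11497.

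[10] A. De Masi, P. A. Ferrari. Separation versus diffusion in a two species system. arXiv:1412.4241.

[11] M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011, 109–117.

[12] H. Hao, B. M. Sanandaji, K. Poolla, T. L. Vincent. Aggregate flexibility of thermostatically controlled loads. *IEEE Trans. Power Syst.* 30 (2015), 189–198.

[13] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type.* AMS, 1968.

[14] R. Malhamé, C.-Y. Chong. Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system. *IEEE Trans. Automat. Control* 30 (1985), 854–860.

[15] B. M. Sanandaji, H. Hao, K. Poolla, T. L. Vincent. Improved battery models of an aggregation of thermostatically controlled loads for frequency regulation. arXiv:1310.1693.

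[16] N. A. Sinitsyn, S. Kundu, S. Backhaus. Safe protocols for generating power pulses with heterogeneous populations of thermostatically controlled loads. arXiv:1211.0248.

[17] S. H. Tindemans, V. Trovato, G. Strbac. Decentralized control of thermostatic loads for flexible demand response. *IEEE Trans. Control Syst. Technol.* 23 (2015), 1685–1700.

[18] Z. Zhang, J. Zheng, G. Zhu. Power tracking control of heterogeneous populations of TCLs with partially measured states. arXiv:2310.07906.

[19] J. Zheng, G. Zhu, M. Li. A PDE-based power tracking control of heterogeneous TCL populations. arXiv:2010.10819.
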